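# Reading Wagers off the Odds: A Short Proof of the Bayraktar–Munk Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does a high roller not give a parimutuel pool several equilibria? Bayraktar and Munk studied a two-outcome pool shared by a continuum of small bettors and one large bettor, all risk-neutral and budget-constrained. Assuming that the small bettors' beliefs have a continuous positive density and that the house take is positive, they proved that a pure-strategy equilibrium with a nonempty pool exists exactly when the take is below one half, and that it is then unique. We give a short, self-contained proof. Expressed in terms of the final odds, the money on each outcome is visibly monotone, and one comparison yields both uniqueness and the optimality of the large bettor's wager. The belief distribution need only be atomless with full support. The argument also extends to any finite number of large bettors.

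## 1. Introduction

Consider a betting pool that holds $x_1$ on Outcome 1 and $x_2$ on Outcome 2. The house keeps a fraction $1-\kappa$, where $0<\kappa<1$, and the winners divide the rest in proportion to their stakes. If Outcome $i$ occurs and $x_i>0$, each unit staked on it returns

$$
\frac{\kappa}{P_i},\qquad\text{where}\qquad P_i=\frac{x_i}{x_1+x_2}
$$

is the *implied probability* of that outcome. A small bettor takes $P_i$ as given. A large bettor must allow for the effect of her own stake on it.

Bayraktar and Munk [1] put both kinds of bettor in one game, with a continuum of *diffuse* players and a single *atomic* player. Their main result [1, Theorem 4.3] assumes that the diffuse players' beliefs have a continuous positive density. It says that a pure-strategy equilibrium with a nonempty pool exists if and only if $\kappa>1/2$, and that it is then unique.

Their proof solves for the atomic player's wager in terms of her opponents' wagers. This requires Isaacs' solution of the unconstrained betting problem [5] and a second-derivative analysis to incorporate the budget. Two implicitly defined thresholds then separate the three resulting regimes. Finally, a three-branch map involving square roots is shown to be decreasing by differentiation.

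Is it necessary to solve for her wager at all? We leave the final implied probabilities in her first-order condition, where they turn it into one monotone formula covering all three regimes. An equilibrium then becomes the crossing point of two monotone curves. The comparison that makes this point unique also shows that the first-order condition is sufficient. As a result, Isaacs' theorem, the second derivatives, the thresholds and the three-branch map all drop out. We use one derivative of a rational function of one variable, together with the intermediate and extreme value theorems.

Section 2 credits earlier work, and Section 3 specifies the game. Section 4 states the results and proves the two quickest. Appendices A and B complete the proof of the theorem. Appendix C, on which the theorem does not depend, treats several atomic players.

## 2. Related Literature

The model and the theorem are due to Bayraktar and Munk [1], and theirs is the only earlier proof we know. Eisenberg and Gale [4] proved existence and uniqueness of parimutuel probabilities for price-taking bettors without a house take. Watanabe [10] and Ottaviani and Sørensen [7] studied pools with a continuum of bettors. The threshold rule in our Proposition 4.1 appears in various forms in [1, 7, 10]. Isaacs [5] treated a single large bettor facing fixed wagers. The observation that a house take makes mutually cancelling bets wasteful is also old; see Kelly [6].

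Our method comes from the theory of aggregative games. Describing a player's action through an aggregate that includes the action goes back to Selten [8] and to Szidarovszky and Yakowitz [9]. Cornes and Hartley [2] developed this idea into the method of share functions, which we use in Appendix C. Dickson and Hartley [3] find the equilibria of a bilateral oligopoly by intersecting strategic supply and demand curves, much as we intersect one curve for each outcome. The similarity between large parimutuel bettors and Cournot competitors is used in [7]. Our contribution is to bring the game of [1] into this form, by means of Proposition 4.2. No result from these papers is assumed below.

## 3. Model Details

Fix $\kappa\in(0,1)$. Exactly one of Outcomes 1 and 2 occurs. A *belief* is a number $p\in[0,1]$, and it assigns the probabilities $p_1=p$ and $p_2=1-p$ to the two outcomes. The atomic player has belief $q\in[0,1]$ and wealth $w\in(0,\infty)$.

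The diffuse players' wealth is distributed over beliefs according to a finite Borel measure $\mu$ on $[0,1]$. **Throughout, we assume that $\mu$ has no atoms and gives positive mass to every interval of positive length.** This holds when $\mu$ has a continuous positive density, as in [1].

Write $\Delta_c=\{b\in\mathbb R^2_{\ge0}:b_1+b_2\le c\}$, and put $P(x)=x/(x_1+x_2)$ for nonzero $x\in\mathbb R^2_{\ge0}$.

**Definition 3.1.** A *feasible profile* $(f,a)$ consists of a measurable map $f:[0,1]\to\Delta_1$ and a vector $a\in\Delta_w$. Its *diffuse totals* and its *pool* are

$$
d=\int f\,d\mu\qquad\text{and}\qquad x=d+a.
$$

If $x\neq0$, its *implied probabilities* are $P=(P_1,P_2)=P(x)$.

Here $f_i(p)$ is the fraction of her wealth that a diffuse player with belief $p$ stakes on Outcome $i$, and $a_i$ is the atomic player's stake. Under the belief $p$, the expected profit from stakes $b$ is

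$$
\pi_p(b;P)=\sum_{i=1}^2 b_i\left(\frac{\kappa p_i}{P_i}-1\right).
$$

Following [1], we read $\kappa p_i/P_i$ as $0$ when $P_i=0$.

**Definition 3.2.** A feasible profile is a *pure-strategy Nash equilibrium* if

1. $x\ne0$;
2. for every $p\in[0,1]$, $f(p)$ maximizes $\pi_p(\,\cdot\,;P)$ over $\Delta_1$;
3. $a$ is a *best response to $d$*, meaning that it maximizes
$$
\Phi(b)=\pi_q\big(b;P(d+b)\big)
$$
over all $b\in\Delta_w$ with $d+b\neq0$.

We call the equilibrium *unique* if any two equilibria have the same $a$ and, $\mu$-almost everywhere, the same $f$.

These are the notions of equilibrium and uniqueness used in [1].

## 4. Theoretical Results

We first express each player's optimal wager through $P$. For every belief $p$,

$$
(\kappa p_1-P_1)+(\kappa p_2-P_2)=\kappa-1<0, \tag{4.1}
$$

so each player expects to lose on at least one of the two outcomes.

**Proposition 4.1.** *Suppose that $P_1,P_2>0$. A vector $b\in\Delta_1$ maximizes $\pi_p(\,\cdot\,;P)$ if and only if, for $i=1,2$, we have $b_i=1$ when $\kappa p_i>P_i$ and $b_i=0$ when $\kappa p_i<P_i$.*

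*Proof.* The profit is linear in $b$, and the coefficient of $b_i$ has the sign of $\kappa p_i-P_i$. By (4.1), some coefficient is negative. That outcome receives nothing, which leaves the whole budget available for the other. ∎

Ties occur for at most two beliefs, which form a $\mu$-null set. Optimizing diffuse players therefore stake $d_i=D_i(P_i)$ in total, where

$$
D_i(t)=\mu\{p:\kappa p_i>t\},\qquad 0<t<1.
$$

By our assumption on $\mu$, the function $D_i$ is continuous, nonincreasing, and positive exactly when $t<\kappa$.

For the atomic player, write $z^+=\max\{z,0\}$ and define

$$
h_i(t)=\frac{1}{1-\kappa q_i}\left(\frac{\kappa q_i}{t}-1\right)^{+},\qquad 0<t<1.
$$

This function is also continuous and nonincreasing.

**Proposition 4.2.** *Let $d\in\mathbb R^2_{\geq0}$ and $a\in\Delta_w$. Suppose that both coordinates of $x=d+a$ are positive, and let $P=P(x)$. Then $a$ is a best response to $d$ if and only if*

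$$
a_i=\min\{w,\;d_i\,h_i(P_i)\}\qquad\text{for } i=1,2. \tag{4.2}
$$

In words, until her budget binds, her stake on a favorable outcome is proportional to her opponents' stake on it and to her expected profit per unit at the final odds. The proof is in Appendix A.

Together, the propositions suggest that the money on Outcome $i$ should be $X_i(P_i)$, where

$$
X_i(t)=D_i(t)+\min\{w,\;D_i(t)\,h_i(t)\}.
$$

Sums, products and minima of nonnegative, continuous, nonincreasing functions retain these properties. Hence

$$
X_i\text{ is continuous, nonincreasing, and positive exactly on }(0,\kappa). \tag{4.3}
$$

Say that a pool $x\in(0,\infty)^2$ *clears* a pair of functions $Y_1,Y_2:(0,1)\to[0,\infty)$ if $x_i=Y_i(P_i(x))$ for $i=1,2$.

**Lemma 4.3.** *At most one pool clears a given pair of nonincreasing functions.*

*Proof.* Let $x$ and $y$ both clear the pair, labeled so that $P_1(x)\le P_1(y)$. Then $P_2(x)\ge P_2(y)$, so $x_1\ge y_1$ and $x_2\le y_2$. These inequalities give $P_1(x)\ge P_1(y)$. Thus $P(x)=P(y)$, and so $x=y$. ∎

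**Theorem 4.4** (Bayraktar and Munk [1], for $\mu$ with a continuous positive density). *In the game of Section 3, there is exactly one pure-strategy Nash equilibrium if $\kappa>1/2$, and there is none if $\kappa\le1/2$.*

The reason is that equilibria correspond to pools that clear $(X_1,X_2)$. There is at most one such pool. It requires $P_1<\kappa$ and $P_2<\kappa$, and these two conditions are compatible exactly when $\kappa>1/2$. Appendix B gives the proof in three steps.

Bayraktar and Munk suspected that further atomic players would destroy uniqueness; see the discussion following [1, Theorem 4.3]. To examine this, let atomic players $k=1,\dots,N$ have beliefs $q^k\in[0,1]$, wealths $w^k\in(0,\infty)$ and stakes $a^k\in\Delta_{w^k}$. The pool is now $x=d+\sum_k a^k$. Condition 3 of Definition 3.2 becomes the requirement that each $a^k$ be a best response to $x-a^k$, given $q^k$ and $w^k$.

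**Corollary 4.5.** *With two outcomes, and with $\kappa$ and $\mu$ as in Section 3, the conclusion of Theorem 4.4 holds for every finite number $N\ge1$ of atomic players.*

The main change in the proof is the definition of $X_i$; see Appendix C.

## Appendix A. Proof of Proposition 4.2

**Necessity.** Let $a$ be a best response. If $a_1,a_2>0$, then $a-\varepsilon P$ is feasible for small $\varepsilon>0$. This deviation leaves the implied probabilities unchanged, so by (4.1) it raises the profit by $\varepsilon(1-\kappa)$. Hence one of the stakes is zero, and by symmetry we may assume that $a_2=0$.

For $t\in[0,w]$ near $a_1$, we have $d_1+t>0$ and

$$
\Phi(t,0)=\frac{\kappa q_1d_2\,t}{d_1+t}-(1-\kappa q_1)\,t.
$$

Since $d_2/x_1=(1-P_1)/P_1$,

$$
x_1\,\frac{d}{dt}\Phi(t,0)\Big|_{t=a_1}
=\kappa q_1d_1\,\frac{1-P_1}{P_1}-(1-\kappa q_1)(d_1+a_1)
=(1-\kappa q_1)(z-a_1),
$$

where

$$
z=\frac{d_1}{1-\kappa q_1}\left(\frac{\kappa q_1}{P_1}-1\right).
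$$

Optimality gives $z\le a_1$ if $a_1<w$, and $z\ge a_1$ if $a_1>0$. Thus $a_1=\min\{w,z^+\}$, which is (4.2) for $i=1$.

If $a_1=0$, the same argument with the outcomes exchanged gives (4.2) for $i=2$. If $a_1>0$, then $z>0$, so $\kappa q_1>P_1$. By (4.1) we then have $\kappa q_2<P_2$, and both sides of (4.2) vanish for $i=2$.

**Sufficiency.** Suppose that (4.2) holds. Each $d_i$ is positive, since $d_i=0$ would force $a_i=0$ and hence $x_i=0$. So $\Phi$ is continuous on the compact set $\Delta_w$, and a best response $b$ exists. By the necessity just proved, $d+b$ clears the nonincreasing functions

$$
Y_i(t)=d_i+\min\{w,\;d_i\,h_i(t)\}.
$$

By hypothesis, so does $d+a$. Lemma 4.3 gives $a=b$. ∎

## Appendix B. Proof of Theorem 4.4

**Step 1: In an equilibrium, $x_1,x_2>0$.**

Suppose that the whole pool is on one outcome. A unit stake then returns at most $\kappa<1$ on that outcome and nothing on the other, so no diffuse player bets. The pool therefore consists of the atomic player's stake alone. She expects a loss, and halving her stake halves it. This contradicts optimality.

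**Step 2: If an equilibrium exists, then it is unique and $\kappa>1/2$.**

By Step 1 and Propositions 4.1 and 4.2, the pool $x$ of an equilibrium clears $(X_1,X_2)$. By Lemma 4.3, all equilibria have the same $x$. Proposition 4.1 then determines $f$ outside a set of at most two beliefs, and so it determines $d$ and $a=x-d$.

Moreover, $X_i(P_i)=x_i>0$ implies $P_i<\kappa$, by (4.3). Adding these two inequalities gives $1<2\kappa$.

**Step 3: If $\kappa>1/2$, then an equilibrium exists.**

By (4.3), the continuous function

$$
t\longmapsto(1-t)\,X_1(t)-t\,X_2(1-t)
$$

is positive at $1-\kappa$ and negative at $\kappa$. Choose a zero $t\in(1-\kappa,\kappa)$, and put $P=(t,1-t)$ and $x_i=X_i(P_i)>0$. Then $P(x)=P$.

Define

$$
f_i(p)=\mathbf 1_{\{\kappa p_i>P_i\}},\qquad a_i=\min\{w,\;D_i(P_i)\,h_i(P_i)\}.
$$

By (4.1), no player backs both outcomes, so this profile is feasible. Its diffuse totals are $d_i=D_i(P_i)$. Its pool is therefore $x$, and its implied probabilities are $P$. Propositions 4.1 and 4.2 show that it is an equilibrium. ∎

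## Appendix C. Proof of Corollary 4.5

Let $h_i^k$ be the function $h_i$ for the belief $q^k$, and put $s_i^k=h_i^k/(1+h_i^k)$. When $x_1,x_2>0$, Proposition 4.2 says that player $k$ responds optimally exactly when

$$
\min\big\{w^k-a_i^k,\;(x_i-a_i^k)\,h_i^k(P_i)-a_i^k\big\}=0\qquad\text{for }i=1,2.
$$

Dividing the second entry by $1+h_i^k(P_i)$ preserves its sign, so this is equivalent to

$$
a_i^k=\min\{w^k,\;x_i\,s_i^k(P_i)\}\qquad\text{for }i=1,2. \tag{C.1}
$$

These stakes and the diffuse total $D_i(P_i)$ add up to $x_i$ exactly when $G_i(P_i,x_i)=1$, where

$$
G_i(t,y)=\frac{D_i(t)}{y}+\sum_{k=1}^N\min\left\{\frac{w^k}{y},\;s_i^k(t)\right\},\qquad 0<t<1,\quad y>0.
$$

The function $G_i$ is continuous, is nonincreasing in $t$, and vanishes for $t\ge\kappa$. For $t<\kappa$, it decreases strictly in $y$ from $\infty$ to $0$. Redefine $X_i(t)$ to be the solution $y$ of $G_i(t,y)=1$ if $t<\kappa$, and to be $0$ otherwise. For every $y>0$,

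$$
X_i(t)>y\iff G_i(t,y)>1,\qquad X_i(t)<y\iff G_i(t,y)<1.
$$

Both conditions are open in $t$, and the first persists when $t$ decreases. Hence the new $X_i$ satisfies (4.3).

We now follow Appendix B.

*Step 1.* If the whole pool is on one outcome, no diffuse player bets, and any atomic player with a positive stake gains by halving it. So $x_1,x_2>0$ in every equilibrium.

*Step 2.* An equilibrium pool satisfies $G_i(P_i,x_i)=1$, so it clears $(X_1,X_2)$. As before, this forces $\kappa>1/2$ and determines $x$. Proposition 4.1 then determines $f$ almost everywhere, and (C.1) determines every $a^k$.

*Step 3.* If $\kappa>1/2$, the intermediate value argument, which uses only (4.3), gives a pool $x$ that clears $(X_1,X_2)$. With $P=P(x)$, define $f$ as before and define $a^k$ by (C.1). This profile is feasible by (4.1), and its pool is $x$ because $G_i(P_i,x_i)=1$. By Proposition 4.1 and (C.1), it is an equilibrium. ∎
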